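# Dimension-Free Menus for Distributionally Favorable Optimization with Jointly Convex Lipschitz Recourse and a Noisy Lipschitz Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Favorable Optimization (DFO) is nonconvex and NP-hard in general. We consider recourse functions that are jointly convex and Lipschitz in the uncertainty. The reference distribution is a Lipschitz image of a Gaussian vector plus independent Gaussian noise, so it need not be log-concave or have independent coordinates. We prove that there is a finite menu of decisions such that every feasible decision is dominated, scenario by scenario, by one menu item, up to a small expected excess. The size of the menu depends only on the normalized accuracy and Lipschitz constant, and on no dimension. When these two parameters are fixed, the menu can be computed in randomized polynomial time from oracles for the instance, the generator and its Jacobian. Hence, for every ambiguity set within bounded Kullback–Leibler divergence of the reference, DFO, the Hurwicz model and minimax regret reduce, up to an additive error, to a constant number of evaluations at fixed decisions. The constant is doubly exponential in the inverse accuracy, and such growth is unavoidable even for a Gaussian reference. The main tool is a Gaussian Poincaré inequality in which a few directions, varying arbitrarily from point to point, are removed from the gradient.

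## 1 Introduction

Given a decision set $\mathcal X\subseteq\mathbb R^n$, a recourse function $Q$ and a nonempty ambiguity set $\mathcal P$ of distributions on $\mathbb R^m$, DFO is the problem

$$\min_{x\in\mathcal X}\ \inf_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}[Q(x,\xi)].\tag{1}$$

Jiang and Xie [1] discuss it together with two related models. The Hurwicz model with optimism level $\lambda\in[0,1]$ is

$$\min_{x\in\mathcal X}\Big\{\lambda\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Q(x,\xi)]+(1-\lambda)\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Q(x,\xi)]\Big\},\tag{2}$$

and the minimax regret model is

$$\min_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\Big\{\mathbb E_{\mathbb P}[Q(x,\xi)]-\min_{x'\in\mathcal X}\mathbb E_{\mathbb P}[Q(x',\xi)]\Big\}.\tag{3}$$

Each model contains a joint optimization over a decision and a distribution, which is generally nonconvex. Jiang and Xie ask when DFO is tractable and when it is mixed-integer convex programming representable (MICP-R). Their tractable cases use special piecewise affine losses over norm balls. For ambiguity sets that reweight scenarios, they give formulations whose number of binary variables grows with the number of scenarios.

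This paper gives a sufficient condition for approximability that leaves the shape of the ambiguity set free. We require only that $\mathcal P$ stay within bounded divergence of a reference distribution $\mathbb P_0$, and we make two assumptions.

**Assumption 1.** The set $\mathcal X$ is nonempty, compact and convex. The function $Q:\mathcal X\times\mathbb R^m\to\mathbb R$ is continuous, jointly convex, and $1$-Lipschitz in $\xi$ for the Euclidean norm.

**Assumption 2.** Under $\mathbb P_0$ we have $\xi=\Psi(U)+N$. Here $U\in\mathbb R^d$ and $N\in\mathbb R^m$ are independent standard Gaussian vectors, and the *generator* $\Psi$ is Lipschitz. We write $L=(1+\mathrm{Lip}(\Psi)^2)^{1/2}$.

The unit Lipschitz constant and unit noise level are normalizations. In general, $\mathrm{Lip}(\Psi)$ is measured in units of the noise level, and our errors are multiplied by the noise level times the Lipschitz constant of $Q$. Every loss has standard deviation at most $L$ under $\mathbb P_0$, so our additive errors should be compared with $L$.

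After scaling, Assumption 1 covers two-stage linear programs with right-hand side uncertainty and finite recourse cost, such as the resource allocation recourse in [1]. Assumption 2 covers variational autoencoders with a Lipschitz mean map and fixed isotropic decoder noise [18]. It also covers products of one-dimensional Gaussian kernel density estimates, with $L$ depending only on the ratio of data range to bandwidth [19]. These products can have $2^m$ modes.

### 1.1 Relevant Literature

DFO has been used to handle outliers [2] and to improve on sample average approximation [3]. Minimax regret under reweighting is studied in [4]. The MICP-R notion is due to Lubin, Vielma and Zadik [5]. Xu, Wei and Yu [6] recently proved that compact MICP-R sets are finite unions of convex sets, which leaves open how many pieces a given model needs.

For log-concave $\mathbb P_0$, Prékopa's theorem [7] makes every quantile of a jointly convex loss convex in $x$. This does not help with general ambiguity sets, as Proposition 1 shows. Beyond log-concavity, De [8] gives approximation schemes for chance-constrained knapsack with independent sizes. Dey, Mehrotra and Subramanyam [9] give mixed-integer approximations of Gaussian mixture chance constraints.

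Our menus are related to $K$-adaptability [10] and to the approximate Pareto sets of Papadimitriou and Yannakakis [11]. The general size bound for the latter is exponential in the number of objectives, whereas here every scenario is an objective. Theorem 1 is in the spirit of Friedgut's junta theorem [12] and of the structure theorems for Gaussian polynomials in [13, 14], but it does not use them. Its proof combines the Gaussian strong data processing inequality (see [15]) with the chi-square method for Gaussian mixtures [16]. Inequality (7) below is an elementary case of Wang's Harnack inequality [17].

### 1.2 Contributions

Under Assumptions 1 and 2, we show that the losses of near-optimal decisions, after a small contraction toward the nominal optimum, lie close to a linear space of bounded dimension. This yields a menu of bounded size that approximately dominates all of $\mathcal X$. The menu does not depend on $\mathcal P$ or $\lambda$, and it serves (1), (2) and (3) at once. We are not aware of such a result even for Gaussian $\mathbb P_0$.

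Table 1 summarizes the results. The constants make the algorithm theoretical, and we report no experiments.

**Table 1.** Summary of results under Assumption 1.

| Reference distribution | Worst-case size of an $\varepsilon$-menu | DFO with bounded density ratios |
|---|---|---|
| $\Psi(U)+N$ (Theorem 2, Corollary 1) | At most $\exp\exp(c(L/\varepsilon)^{13})$ | For fixed $L$ and accuracy, reduces to evaluation in polynomial time |
| Standard Gaussian (Proposition 1) | At least $\exp\exp(c/\varepsilon^2)$ for small $\varepsilon$ | NP-hard at accuracy $c/\sqrt{\ln m}$ |
| Independent exponential plus Gaussian (Proposition 1) | At least $e^{m/16}$ for $\varepsilon=1/72$ | NP-hard at accuracy $1/100$ |
| $\Psi(U)$ without noise (Proposition 2) | Unbounded for a fixed $\varepsilon$ | Not studied |

**Organization.** Section 2 defines menus and proves the negative results. Section 3 proves the Poincaré inequality, and Section 4 constructs the menus. Section 5 applies them to (1)–(3). Section 6 concludes.

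**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable or vector, and $(t)_+=\max\{t,0\}$. Unmarked expectations involving $\xi$ are under $\mathbb P_0$. The symbols $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote Kullback–Leibler divergence and mutual information. The letter $c$ denotes positive absolute constants that may differ between occurrences.

Let $Z$ have the standard Gaussian law $\gamma$, and let $\varphi=\sum_j\varphi_j$ be the decomposition of a function by Hermite degree. The noise operator is
$$T_\rho\varphi(z)=\mathbb E\,\varphi\big(\rho z+\sqrt{1-\rho^2}\,Z\big)=\sum_j\rho^j\varphi_j(z).$$
We use the following standard facts [20, 21].

- **(G1)** We have $\mathbb E|\nabla\varphi|^2=\sum_jj\|\varphi_j\|_2^2$, $\ \mathbb E\|\nabla^2\varphi\|_F^2=\sum_jj(j-1)\|\varphi_j\|_2^2$, and $\nabla T_\rho\varphi=\rho T_\rho\nabla\varphi$.
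- **(G2)** An $L$-Lipschitz $\varphi$ has variance at most $L^2$, and $\mathbb Ee^{a(\varphi-\mathbb E\varphi)}\le e^{a^2L^2/2}$ for all real $a$.
- **(G3)** A polynomial $p$ of degree at most $D$ satisfies $\|p\|_r\le(r-1)^{D/2}\|p\|_2$ for $r\ge2$.
- **(G4)** If $Z'\sim\nu$ is independent of $Z$, then the law $\nu'$ of $\rho Z'+\sqrt{1-\rho^2}Z$ satisfies $\mathrm{KL}(\nu'\|\gamma)\le\rho^2\,\mathrm{KL}(\nu\|\gamma)$.

## 2 The Menu Notion and NP-hardness

### 2.1 Menus and Tractability

**Definition 1.** A decision $\hat x$ *$\varepsilon$-dominates* $x$ if $\mathbb E\big(Q(\hat x,\xi)-Q(x,\xi)\big)_+\le\varepsilon$. A finite set $\mathcal M\subseteq\mathcal X$ is an *$\varepsilon$-menu* if every $x\in\mathcal X$ is $\varepsilon$-dominated by some $\hat x\in\mathcal M$.

Domination under $\mathbb P_0$ carries over to all nearby distributions.

**Lemma 1.** Let Assumptions 1 and 2 hold, and suppose that $\hat x$ $\varepsilon$-dominates $x$, where $\varepsilon\in(0,1)$. Then $\mathbb E_{\mathbb P}Q(\hat x,\xi)\le\mathbb E_{\mathbb P}Q(x,\xi)+\omega$ in each of the following cases:

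(i) $d\mathbb P/d\mathbb P_0\le\chi$ and $\omega=\chi\varepsilon$;

(ii) $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\kappa$ and $\omega=\sqrt\varepsilon+4L(\kappa+1)/\sqrt{\ln(1/\varepsilon)}$.

*Proof.* Let $W=(Q(\hat x,\xi)-Q(x,\xi))_+$. Part (i) is immediate and does not use Assumption 2.

For part (ii), $W$ is a $2L$-Lipschitz function of $(U,N)$, and $\mathbb P_0\{W>\sqrt\varepsilon\}\le\sqrt\varepsilon$. Put $a=\sqrt{\ln(1/\varepsilon)}/(4L)$. Cauchy–Schwarz and (G2) give
$$\mathbb Ee^{aW}\le e^{a\sqrt\varepsilon}+\varepsilon^{1/4}e^{a\varepsilon+4a^2L^2}\le2e^{a\sqrt\varepsilon}.$$
Now apply the entropy inequality $a\,\mathbb E_{\mathbb P}W\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln\mathbb Ee^{aW}$. ∎

**Definition 2 (oracle model).** The set $\mathcal X$ has a separation oracle, contains a ball of radius $r_0$, and lies in a given ball of radius $r_1$. The function $Q$ is $\Lambda$-Lipschitz in $x$ and has an oracle for values and subgradients. Another oracle returns $\Psi(u)$ and, where it exists, its Jacobian. Oracle calls, real arithmetic and Gaussian samples have unit cost. The *size* of an instance is
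$$\mathcal S=n+m+d+\ln(2+\Lambda r_1)+\ln(r_1/r_0).$$

### 2.2 NP-hardness and Lower Bounds

The first proposition shows that the dependence on the accuracy must be severe. It also shows that independence and log-concavity together cannot replace Assumption 2.

**Proposition 1.** Let $m$ be even and let $\xi$ have i.i.d. coordinates, in one of two cases:

- each coordinate is standard Gaussian, and $\Delta=1/(2+\sqrt{2\ln m})$;
- each coordinate is the sum of independent standard exponential and standard Gaussian variables, and $\Delta=1$.

In both cases the following statements hold.

(i) In some instance satisfying Assumption 1, every $(\Delta/72)$-menu has at least $e^{m/16}$ elements.

(ii) Finding a $(\Delta/100)$-optimal solution of DFO (1) is NP-hard, even under Assumption 1 and with $d\mathbb P/d\mathbb P_0\le18$ for all $\mathbb P\in\mathcal P$.

*Proof.* Choose $\tau$ with $\mathbb P_0\{\xi_1>\tau\}=1/m$. We claim that $\mathbb P_0\{\xi_1>\tau+\Delta\}\ge1/(3m)$. In the Gaussian case, $0\le\tau\le\sqrt{2\ln m}$, and the hazard rate at $z\ge0$ is at most $z+1$. In the other case the hazard rate is at most $1$. So the hazard rate integrates to at most $1$ over $[\tau,\tau+\Delta]$, which proves the claim.

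Write $m=2\ell$, and index the coordinates by $(j,b)\in\{1,\dots,\ell\}\times\{\pm1\}$. For $x\in[-1,1]^\ell$ define
$$Q(x,\xi)=\max_{j,b}\big(\xi_{j,b}-\tau-\Delta(1+bx_j)/2\big)_+.$$
Let $A_{j,b}$ be the event that $\xi_{j,b}>\tau+\Delta$ and all other coordinates are at most $\tau$. These events are disjoint, and each has probability at least $1/(9m)$. For $b\in\{\pm1\}^\ell$ put $\mathbb P_b=\ell^{-1}\sum_j\mathbb P_0(\cdot\mid A_{j,b_j})$. Then $d\mathbb P_b/d\mathbb P_0\le18$, and
$$\mathbb E_{\mathbb P_b}Q(x,\xi)=C-\frac{\Delta}{2\ell}\,b^\top x$$
for a number $C$ independent of $b$ and $x$.

(i) If $\hat x$ $(\Delta/72)$-dominates $x=b$, then Lemma 1(i) gives $b^\top\hat x\ge\ell/2$. By Hoeffding's inequality, a given $\hat x$ satisfies this for at most a fraction $e^{-\ell/8}$ of the vectors $b$.

(ii) Take a graph with $\ell$ edges. Let the decision be $v\in[-1,1]^{\text{vertices}}$, and substitute $x_j=(v_i-v_{i'})/2$ for edge $j=ii'$. For $\mathcal P=\mathrm{conv}\{\mathbb P_b\}$, DFO maximizes the convex function $\sum_j|x_j|$. Its maximum is the size of a maximum cut, which is at least $\ell/2$. Rounding one coordinate at a time turns a $(\Delta/100)$-optimal $v$ into a cut of at least $0.96$ times the maximum size. Finding such a cut is NP-hard [22]. ∎

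The noise in Assumption 2 is also needed.

**Proposition 2.** There is an $\varepsilon>0$ with the following property. For every $d$, some instance satisfying Assumption 1, with $\xi=\Psi(U)$ and $\mathrm{Lip}(\Psi)=1$, has no $\varepsilon$-menu with fewer than $d$ elements.

*Proof.* Let $\Psi(u)=\bigotimes_{j=1}^d(\cos u_j,\sin u_j)$. Its partial derivatives are orthonormal, and $\Psi(u)^\top\Psi(v)=\prod_j\cos(u_j-v_j)$. Let $\mathcal X$ be the standard simplex. For $a>0$ define
$$Q(x,\xi)=\max_{v\in\mathbb R^d}\Big\{a\sum_jx_j\sin2v_j+\Psi(v)^\top\xi-1\Big\}.$$
This function satisfies Assumption 1. With $\theta=\max_j|\sin(u_j-v_j)|$, we have $|\sin2v_j-\sin2u_j|\le2\theta$ and $\Psi(u)^\top\Psi(v)\le1-\theta^2/2$. Hence
$$0\le Q(x,\Psi(u))-a\sum_jx_j\sin2u_j\le2a^2.$$

The variables $\sin2U_j$ are independent and symmetric. Let $\alpha=\mathbb E(\sin2U_1)_+$ and $a=\alpha/8$. If $\hat x_j\le1/2$, Jensen's inequality shows that the expected excess of $\hat x$ over the $j$th vertex of $\mathcal X$ is at least $a\alpha/2-2a^2=\alpha^2/32$. For smaller $\varepsilon$, each vertex therefore needs its own menu item. ∎

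Finally, convexity in each argument separately is not enough. For $Q(x,\xi)=x^\top\xi$ on the unit ball and standard Gaussian $\xi$, an $\varepsilon$-menu is a $\sqrt{2\pi}\,\varepsilon$-net of the ball.

## 3 A Poincaré Inequality with Missing Directions

Let $Z$ be a standard Gaussian vector of any dimension, and let $H(z)$ be a measurable field of positive semidefinite matrices. Define
$$q_H(\varphi)=\mathbb E\big[\nabla\varphi(Z)^\top(I+H(Z))^{-1}\nabla\varphi(Z)\big].$$
For $H=0$, the Poincaré inequality states that $q_H(\varphi)\ge\mathrm{Var}\,\varphi$. A field of bounded trace can suppress a few directions at every point. These directions may rotate with the point, so they need not lie in any fixed subspace of small dimension. Nevertheless, among polynomials of bounded degree, the inequality can fail by a factor of four only on a space of bounded dimension.

**Theorem 1.** Let $k,D\ge1$ be integers, and suppose that $\operatorname{tr}H(z)\le k$ for all $z$. Let $\mathcal E$ be a linear space of polynomials of degree at most $D$ such that $q_H(p)\le\frac14\|p\|_2^2$ for all $p\in\mathcal E$. Then
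$$\dim\mathcal E\le(4000\,D^2\,9^Dk)^{4D+4}.$$

*Proof.* Put
$$K=2\cdot9^D,\qquad A=(2000D^2k)^2K,\qquad r=AK,\qquad t=\frac1{100D^2}.$$
The claimed bound equals $r^{2D+2}$. Suppose that $\mathcal E$ has an orthonormal basis $p=(p_1,\dots,p_s)$ with $s>r^{2D+2}$.

Let $\Pi(z)$ be the orthogonal projection onto the span of the eigenvectors of $H(z)$ with eigenvalue above $1$. Its rank is at most $k$, and $(I+H)^{-1}\succeq\frac12(I-\Pi)$. Hence
$$\mathbb E\,|(I-\Pi)\nabla p_i|^2\le\tfrac12\qquad\text{for all }i.\tag{4}$$

We truncate $p$ and observe it through Gaussian noise:
$$\Phi=p\cdot\min\{1,\sqrt{Ks}/|p|\},\qquad V=\sqrt a\,\Phi(Z)+\Gamma,\qquad a=A/s.$$
Here $\Gamma$ is an independent standard Gaussian vector in $\mathbb R^s$. Note that $a|\Phi|^2\le r$. In four steps we derive contradictory bounds on $I(V;Z)$.

**Step I: a lower bound.** Let $Z'$ be an independent copy of $Z$. The Kullback–Leibler divergence is at most the logarithm of one plus the chi-square divergence, so
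$$I(V;Z)=\frac a2\mathbb E|\Phi|^2-\mathrm{KL}(\mathrm{law}(V)\|\gamma)\ \ge\ \frac a2\mathbb E|\Phi|^2-\ln\mathbb E\,e^{a\Phi(Z)^\top\Phi(Z')}.$$
By (G3), $\mathbb E|p|^4\le9^Ds^2$. The inequality $(y-b)_+\le y^2/(4b)$, valid for $b>0$, then gives
$$\mathbb E|\Phi|^2=s-\mathbb E(|p|^2-Ks)_+\ge7s/8.$$

The polynomial $p(Z)^\top p(Z')$ has degree at most $2D$ and second moment $s$. By (G3) and Markov's inequality,
$$\Pr\{a|p(Z)^\top p(Z')|>1\}\le(Ar^D/\sqrt s)^r\le K^{-r}\le e^{-r}.$$
Moreover, $a|\Phi(Z)^\top\Phi(Z')|\le\min\{r,\ a|p(Z)^\top p(Z')|\}$. The exponential moment above is therefore at most $e+1$, and
$$I(V;Z)\ge\tfrac7{16}A-2.\tag{5}$$

**Step II: passing to local information.** Write $Z=\rho Z_0+\sqrt tZ_1$, where $\rho=\sqrt{1-t}$ and $Z_0,Z_1$ are independent standard Gaussian vectors. Then $Z_0=\rho Z+\sqrt tZ''$, with $Z''$ standard Gaussian and independent of $(Z,V)$.

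Apply (G4) to the conditional law of $Z$ given $V$ and average. This gives $I(V;Z_0)\le(1-t)I(V;Z)$. By the chain rule, $I(V;Z)=I(V;Z_0)+I(V;Z\mid Z_0)$. Hence
$$t\,I(V;Z)\le I(V;Z\mid Z_0).$$

**Step III: given $Z_0$, the vector $p(Z)$ is close to a small subspace.** Define $\delta\in\mathbb R^s$ by
$$\delta_i=p_i(Z)-\mathbb E[p_i(Z)\mid Z_0]-\sqrt t\,\nabla p_i(Z_0)^\top\Pi(Z_0)Z_1.$$
Then $p(Z)-\delta$ lies in a linear subspace $\mathcal L(Z_0)\subseteq\mathbb R^s$ of dimension at most $k+1$.

Expand $p_i(Z)$ in Hermite polynomials of $Z_1$. Its linear part is $\sqrt t\,(T_\rho\nabla p_i)(Z_0)^\top Z_1$. Thus $\delta_i$ is the sum of three terms.

- The first is the part of degree at least two in $Z_1$. By (G1), its squared $L^2$ norm is at most $\frac12t^2\,\mathbb E\|\nabla^2p_i\|_F^2\le t^2D^2=0.01t$.
- The second is $\sqrt t\,(T_\rho\nabla p_i-\nabla p_i)(Z_0)^\top Z_1$. Its $L^2$ norm is at most $\sqrt t\,(1-\rho^D)\sqrt D\le\sqrt t\cdot tD^{3/2}\le0.01\sqrt t$.
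- The third is $\sqrt t\,((I-\Pi)\nabla p_i)(Z_0)^\top Z_1$. By (4), its $L^2$ norm is at most $\sqrt{t/2}$.

Since $(0.1+0.01+2^{-1/2})^2<0.68$, we obtain $\mathbb E|\delta|^2\le0.68\,ts$.

**Step IV: an upper bound.** The vector $\Phi$ is $p$ times a scalar in $[0,1]$, so its distance from $\mathcal L(Z_0)$ is at most $|\delta|$. Condition on $Z_0$, and extend an orthonormal basis of $\mathcal L(Z_0)$ to an orthonormal basis $b_1,\dots,b_s$ of $\mathbb R^s$. Entropy is subadditive, and Gaussian variables maximize entropy for a given second moment. Therefore
$$I(V;Z\mid Z_0)\le\frac12\,\mathbb E\sum_j\ln\Big(1+a\,\mathbb E\big[(b_j^\top\Phi)^2\mid Z_0\big]\Big)\le\frac{k+1}2\ln(1+r)+\frac a2\mathbb E|\delta|^2.$$
For the basis vectors orthogonal to $\mathcal L(Z_0)$ we used $\ln(1+y)\le y$.

Combining this with Steps II and III and with $\ln(1+r)\le\sqrt r$ gives
$$I(V;Z)\le100D^2k\sqrt r+0.34A=0.39A.$$
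Since $A>10^6$, this contradicts (5). ∎

## 4 Dimension-Free Menus

Throughout this section, Assumptions 1 and 2 hold and $\varepsilon\in(0,1)$. Set
$$\sigma=\frac\varepsilon{30},\qquad\eta=\frac\sigma{3L},\qquad R=\frac{L^2}\sigma,\qquad\beta=\frac{\sigma^5}{48L^5},$$
$$k=\big\lceil\beta^{-2}e^{1/\beta^2}\big\rceil,\qquad\rho=1-\frac{\sigma^2}{L^2},\qquad D=\Big\lceil\frac{L^2}{\sigma^2}\ln\frac L\sigma\Big\rceil.$$
Let $\mu(x)=\mathbb EQ(x,\xi)$, and let $W_x=Q(x,\xi)-\mu(x)$ be the centered loss. By (G2), $\|W_x\|_2\le L$. Fix $x_0\in\mathcal X$ with $\mu(x_0)\le\min_{\mathcal X}\mu+1$, and define the compact convex set
$$\mathcal X'=\{(1-\eta)\bar x+\eta x_0:\ \bar x\in\mathcal X,\ \mu(\bar x)\le\mu(x_0)+R\}.$$

**Lemma 2.** Every $\bar x\in\mathcal X$ is $\sigma$-dominated by a point of $\mathcal X'$.

*Proof.* If $\mu(\bar x)\le\mu(x_0)+R$, take $x=(1-\eta)\bar x+\eta x_0$. By convexity,
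$$\mathbb E\big(Q(x,\xi)-Q(\bar x,\xi)\big)_+\le\eta\,\mathbb E\big(Q(x_0,\xi)-Q(\bar x,\xi)\big)_+\le\eta(1+2L)\le\sigma.$$
Otherwise take $x_0\in\mathcal X'$. Its expected excess is at most $\mathbb E(W_{x_0}-W_{\bar x}-R)_+\le(2L)^2/(4R)=\sigma$. ∎

### 4.1 The Losses on $\mathcal X'$ Are Nearly Finite-Dimensional

Split the noise as $N=\sqrt{1-\sigma^2}N_1+\sigma N_2$, with $N_1,N_2$ independent and standard Gaussian. Put
$$Z=(U,N_1),\qquad Y=\Theta(Z)=\Psi(U)+\sqrt{1-\sigma^2}N_1,\qquad\bar Q(x,y)=\mathbb E\,Q(x,y+\sigma N_2).$$
Then $\xi=Y+\sigma N_2$, the map $\Theta$ is $L$-Lipschitz, and $\mathbb E\bar Q(x,Y)=\mu(x)$. Applying (G2) conditionally on $Y$ gives
$$\|Q(x,\xi)-\bar Q(x,Y)\|_2\le\sigma.\tag{6}$$

Gradients of $Q$ and $\bar Q$ are taken in the second argument. The function $\bar Q$ is jointly convex, and $|\nabla\bar Q|\le1$. Its Hessian in $y$ is $\sigma^{-1}\mathbb E[\nabla Q(x,y+\sigma N_2)N_2^\top]$, which has operator norm at most $1/\sigma$.

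The directions to which the loss of $x_0$ reacts near $y$ are recorded by
$$G(y)=\mathbb E\big[\nabla Q(x_0,y+\sigma N_2)\,\nabla Q(x_0,y+\sigma N_2)^\top\big],\qquad\operatorname{tr}G(y)\le1.$$
For every $h\in\mathbb R^m$ we have
$$|\bar Q(x_0,y+h)-\bar Q(x_0,y)|\le\sqrt{h^\top G(y)h}\ \,e^{|h|^2/(2\sigma^2)}.\tag{7}$$
Indeed, the difference equals $\int_0^1\mathbb E[h^\top\nabla Q(x_0,y+\theta h+\sigma N_2)]\,d\theta$. The likelihood ratio of a Gaussian shift by $\theta h$ has second moment $e^{\theta^2|h|^2/\sigma^2}$, so (7) follows from Cauchy–Schwarz.

The next lemma shows that every decision in $\mathcal X'$ has its gradient essentially in these same directions. Otherwise, mixing in a tiny amount of $x_0$ would reduce the expected loss faster than the convexity of $\mu$ allows.

**Lemma 3.** For $x\in\mathcal X'$, let $g(y)=\nabla\bar Q(x,y)$ and $E_x(y)=g(y)^\top(I+kG(y))^{-1}g(y)$. Then $\mathbb E\,E_x(Y)\le\sigma^2/L^2$.

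*Proof.* Fix $y$ and put $v=\sigma(I+kG(y))^{-1}g(y)$. Then
$$g(y)^\top v=\sigma E_x(y),\qquad|v|^2+k\,v^\top G(y)v=\sigma^2E_x(y)\le\sigma^2.$$
The Hessian bound gives
$$\bar Q(x,y-v)\le\bar Q(x,y)-\tfrac\sigma2E_x(y).$$
Let $h=(1-\beta)v/\beta$. By (7) and the choice of $k$,
$$\beta\,|\bar Q(x_0,y+h)-\bar Q(x_0,y)|\le\frac\sigma{\sqrt k}\,e^{1/(2\beta^2)}\le\sigma\beta.$$

Put $x^+=(1-\beta)x+\beta x_0$, so that $(x^+,y)=(1-\beta)(x,y-v)+\beta(x_0,y+h)$. Joint convexity yields
$$\bar Q(x^+,y)\le(1-\beta)\big[\bar Q(x,y)-\tfrac\sigma2E_x(y)\big]+\beta\bar Q(x_0,y)+\sigma\beta.$$
Take expectations at $y=Y$. Since $\beta\le1/2$ and $\mu(x_0)\le\mu(x)+1$, we get
$$\tfrac\sigma4\,\mathbb E\,E_x(Y)\le\mu(x)-\mu(x^+)+2\beta.$$

Write $x=(1-\eta)\bar x+\eta x_0$ as in the definition of $\mathcal X'$. The points $\bar x,x,x^+$ lie on a line in this order. By convexity of $\mu$,
$$\mu(x)-\mu(x^+)\le\frac{\beta(1-\eta)}\eta\big(\mu(\bar x)-\mu(x)\big)\le\frac{\beta(R+1)}\eta.$$
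Therefore $\mathbb E\,E_x(Y)\le16\beta R/(\sigma\eta)=\sigma^2/L^2$. ∎

We now pull this estimate back to the Gaussian vector $Z$. Let $J(z)$ be the Jacobian of $\Theta$, set to zero on the null set where it does not exist. Define
$$H_0(z)=\frac k{L^2}\,J(z)^\top G(\Theta(z))\,J(z),\qquad H=T_\rho H_0,$$
where $T_\rho$ acts entrywise. Both fields have trace at most $k$, and neither depends on $x$.

Let $\mathcal H$ be the space of mean-zero polynomials in $Z$ of degree at most $D$, with the $L^2$ inner product. To allow for sampling error, let $\hat q$ be any positive semidefinite quadratic form on $\mathcal H$ such that
$$|\hat q(p)-q_H(p)|\le(\sigma/L)^2\|p\|_2^2\qquad\text{for all }p\in\mathcal H.\tag{8}$$
The choice $\hat q=q_H$ is allowed.

**Proposition 3.** Let $\mathcal E\subseteq\mathcal H$ be the span of the eigenvectors of $\hat q$ with eigenvalue at most $1/8$. Then $\dim\mathcal E\le\exp(c(L/\varepsilon)^{13})$. Moreover, for every $x\in\mathcal X'$ there is $\psi\in\mathcal E$ with
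$$\|\psi\|_2\le L\qquad\text{and}\qquad\|W_x-\psi\|_2\le10\sigma.$$

*Proof.* By (8), $q_H(p)\le\frac14\|p\|_2^2$ on $\mathcal E$. Theorem 1 gives
$$\dim\mathcal E\le\exp\big(cD(D+\beta^{-2})\big)\le\exp\big(c(L/\varepsilon)^{13}\big).$$

Fix $x\in\mathcal X'$ and let $\varphi(z)=\bar Q(x,\Theta(z))-\mu(x)$. This function is $L$-Lipschitz and has mean zero, and $\nabla\varphi=J^\top g$ almost everywhere. We use the identity
$$w^\top(I+S)^{-1}w=\max_h\{2w^\top h-|h|^2-h^\top Sh\},\qquad S\succeq0.\tag{9}$$
Since $|h|\ge|Jh|/L$, it implies
$$\nabla\varphi^\top(I+H_0)^{-1}\nabla\varphi\le\max_v\{2g^\top v-L^{-2}v^\top(I+kG)v\}=L^2E_x(\Theta(z)).$$
Thus $q_{H_0}(\varphi)\le\sigma^2$ by Lemma 3. The right side of (9) is jointly convex in $(w,S)$. Jensen's inequality and $\nabla T_\rho\varphi=\rho T_\rho\nabla\varphi$ therefore give
$$q_H(T_\rho\varphi)\le q_{H_0}(\varphi)\le\sigma^2.$$

Let $p=\sum_{j=1}^D\rho^j\varphi_j\in\mathcal H$, so that $\|p\|_2\le L$. By (G1) and $(1-\rho^j)^2\le j(1-\rho)$,
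$$\|\varphi-T_\rho\varphi\|_2\le L\sqrt{1-\rho}=\sigma,\qquad\|T_\rho\varphi-p\|_2\le\|\nabla(T_\rho\varphi-p)\|_2\le\rho^DL\le\sigma.$$
The seminorm $\sqrt{q_H}$ is at most $\|\nabla\cdot\|_2$. Hence $q_H(p)\le4\sigma^2$, and (8) gives $\hat q(p)\le5\sigma^2$.

Let $\psi$ be the orthogonal projection of $p$ onto $\mathcal E$. Then $\|p-\psi\|_2^2\le8\hat q(p)\le40\sigma^2$. Together with (6), this gives
$$\|W_x-\psi\|_2\le\sigma+2\sigma+\sqrt{40}\,\sigma\le10\sigma.\qquad∎$$

### 4.2 Construction of the Menu

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1)$.

(i) For all $n$, $m$ and $d$, there is an $\varepsilon$-menu with at most
$$M(L,\varepsilon)=\exp\big(\exp(c(L/\varepsilon)^{13})\big)$$
elements.

(ii) In the oracle model, a randomized algorithm finds such a menu with probability at least $2/3$ in time $M(L,\varepsilon)^{c}\,\mathcal S^{\,c(L/\varepsilon)^3}$.

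*Proof.* **Step I: the menu.** Let $\mathcal N$ be a $\sigma$-net of the ball of radius $L$ in $\mathcal E$. A grid in an orthonormal basis gives one with at most $(cL\sqrt s/\sigma)^s$ elements, where $s=\max\{1,\dim\mathcal E\}$. Let $\hat\mu$ be within $1$ of $\mu(x_0)$, and let $\mathcal B$ be a grid of spacing $\sigma$ in $[\hat\mu-2,\hat\mu+R+1]$. This interval contains $\mu(x)$ for every $x\in\mathcal X'$.

For $(b,\psi)\in\mathcal B\times\mathcal N$, define the target loss $\zeta=b+[\psi(Z)]_R$, where $[\cdot]_R$ denotes clipping to $[-R,R]$. Let $x_\zeta$ be a $\sigma$-optimal solution of the convex stochastic program
$$\min_{x\in\mathcal X}\ \mathbb E\big(Q(x,\xi)-\zeta\big)_+.\tag{10}$$
The menu consists of all the points $x_\zeta$. By Proposition 3, it has at most $M(L,\varepsilon)$ elements.

**Step II: domination.** Let $\bar x\in\mathcal X$, and let $x\in\mathcal X'$ be given by Lemma 2. Choose $\psi\in\mathcal N$ with $\|W_x-\psi\|_2\le11\sigma$, and choose $b\in\mathcal B$ with $|b-\mu(x)|\le\sigma$. Clipping is $1$-Lipschitz, and $\mathbb E|W_x-[W_x]_R|\le L^2/(4R)\le\sigma$. Thus
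$$\mathbb E|Q(x,\xi)-\zeta|\le13\sigma.$$
The value of (10) is then at most $13\sigma$, so $\mathbb E(Q(x_\zeta,\xi)-\zeta)_+\le14\sigma$. Adding the three excesses gives
$$\mathbb E\big(Q(x_\zeta,\xi)-Q(\bar x,\xi)\big)_+\le14\sigma+13\sigma+\sigma\le\varepsilon.$$
This proves (i).

**Step III: solving the convex programs.** The integrands of $\min_{\mathcal X}\mu$ and of (10) are $\Lambda$-Lipschitz in $x$. For fixed $x$, each differs from a constant by at most $|W_x|+R$. By (G2), each is therefore sub-Gaussian with parameter $O(R)$.

Take a union bound over a $\sigma/(20\Lambda)$-net of $\mathcal X$ and over all targets. It shows that a sample of size polynomial in $\mathcal S$, $R/\sigma$ and $\ln M(L,\varepsilon)$ approximates all these objectives uniformly within $\sigma/4$, with probability at least $0.9$. The ellipsoid method [23] solves each sample problem to accuracy $\sigma/2$ in polynomial time. This provides $x_0$ and $\hat\mu$. A fresh sample, drawn after $\mathcal E$ is known, provides the points $x_\zeta$.

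**Step IV: computing $\mathcal E$.** We have $H(z)=kL^{-2}\,\mathbb E[ww^\top]$, where
$$w=J(z')^\top\nabla Q\big(x_0,\Theta(z')+\sigma N_2\big),\qquad z'=\rho z+\sqrt{1-\rho^2}\,Z',$$
and $Z'$ is an independent standard Gaussian vector. The vector $w$ can be sampled with the oracles, and $|w|\le L$. Hence the empirical version $\hat H(z)$ based on $S$ samples satisfies $\mathbb E\|\hat H(z)-H(z)\|_F\le k/\sqrt S$. The same bound holds for $(I+\hat H)^{-1}-(I+H)^{-1}$, because both inverses have operator norm at most one.

Draw $S$ independent copies $Z^l$ of $Z$, each with its own estimate $\hat H(Z^l)$, and set
$$\hat q(p)=\frac1S\sum_{l=1}^S\nabla p(Z^l)^\top\big(I+\hat H(Z^l)\big)^{-1}\nabla p(Z^l).$$
This form is positive semidefinite. The orthonormal Hermite basis of $\mathcal H$ has at most $(d+m+1)^D$ elements. By (G1) and (G3), each matrix entry of $\hat q-q_H$ in this basis has expected absolute value at most $(k+3^D)D/\sqrt S$.

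By Markov's inequality, (8) holds with probability at least $0.9$ for some $S$ polynomial in $k$, $L/\sigma$ and $(d+m+1)^D$. Diagonalizing $\hat q$ gives $\mathcal E$. The three sampling stages all succeed with probability at least $0.7$. Since $D\le c(L/\varepsilon)^3$, part (ii) follows. ∎

In the Gaussian case of Proposition 1, take the largest even $m$ with $\Delta\ge72\varepsilon$. For small $\varepsilon$, this gives instances with $L=1$ in which every $\varepsilon$-menu has at least $\exp(\exp(c/\varepsilon^2))$ elements. So, for fixed $L$, the bound in Theorem 2(i) is optimal up to the constant and the power of $1/\varepsilon$ in the top exponent.

## 5 DFO, Hurwicz and Regret Models

### 5.1 Tractability

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\{x^1,\dots,x^M\}$ be an $\varepsilon$-menu. Suppose that all $\mathbb P\in\mathcal P$ satisfy the same condition, (i) or (ii), of Lemma 1, and let $\omega$ be the corresponding error.

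(i) For every $\lambda\in[0,1]$, the best menu item is $\omega$-optimal for the Hurwicz model (2). In particular, this holds for DFO (1).

(ii) Let $r_{ij}=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[Q(x^i,\xi)-Q(x^j,\xi)]$. An item $x^i$ minimizing $\max_jr_{ij}$ is $2\omega$-optimal for the regret model (3).

*Proof.* By Lemma 1, each $x\in\mathcal X$ has one item $x^i$ with $\mathbb E_{\mathbb P}Q(x^i,\xi)\le\mathbb E_{\mathbb P}Q(x,\xi)+\omega$ for all $\mathbb P\in\mathcal P$ simultaneously. This proves (i), and it shows that some item is $\omega$-optimal for (3). Applying the same fact to the comparator $x'$ in (3) shows that the regret of $x^i$ lies between $\max_jr_{ij}$ and $\max_jr_{ij}+\omega$. This proves (ii). ∎

Since $\omega\to0$ as $\varepsilon\to0$, all three models reduce to a constant number of evaluations of $\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}W$. Each $W$ is a known sub-Gaussian random variable with parameter at most $2L$.

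For the interval set $\{l\le d\mathbb P/d\mathbb P_0\le u\}$ and the Kullback–Leibler ball of radius $\kappa$, these values have the standard one-dimensional forms
$$\inf_{a\in\mathbb R}\big\{a+\mathbb E[u(W-a)_+-l(a-W)_+]\big\}\qquad\text{and}\qquad\inf_{a>0}\frac{\kappa+\ln\mathbb Ee^{aW}}a,$$
respectively. In the second, restricting $a$ to $[\delta/(2L^2),(\kappa+1)/\delta]$ changes the value by at most $\delta\in(0,1)$. Both can thus be estimated to any fixed accuracy by Monte Carlo sampling. Under our assumptions and with $L$ and $u$ or $\kappa$ fixed, models (1)–(3) therefore have randomized polynomial-time additive approximation schemes for these two ambiguity sets in the oracle model.

### 5.2 MICP-R Formulations

Proposition 3 also bounds the number of distributions that matter.

**Corollary 2.** Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1)$, and suppose that $d\mathbb P/d\mathbb P_0\le\chi$ for all $\mathbb P\in\mathcal P$. Let $F$ be the objective of DFO (1). Then the convex set $\mathcal X'$ contains a $\chi\varepsilon$-optimal solution. Moreover, there are $\mathbb P_1,\dots,\mathbb P_M\in\mathcal P$, with $M\le M(L,\varepsilon)$, such that
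$$F(x)\le\min_{i\le M}\mathbb E_{\mathbb P_i}Q(x,\xi)\le F(x)+2\chi\varepsilon\qquad\text{for all }x\in\mathcal X'.$$
The middle function is MICP-R on $\mathcal X'$ with $\lceil\log_2M\rceil$ binary variables, a number bounded independently of $n$, $m$ and $d$.

*Proof.* The first claim follows from Lemmas 1 and 2.

Assign each $x\in\mathcal X'$ to a point of $\mathcal N$ within $11\sigma$ of $W_x$. In each nonempty class, choose a representative and a distribution $\mathbb P_i$ that is $\sigma$-optimal in the inner problem of (1) at that representative. Centered losses in one class differ by at most $22\sigma$ in $L^1(\mathbb P_0)$. Hence $\mathbb P_i$ is $(44\chi+1)\sigma$-optimal throughout its class, and $(44\chi+1)\sigma\le2\chi\varepsilon$.

The epigraph of the minimum is a union of $M$ closed convex sets with a common recession cone. Labelling them with distinct binary vectors and taking the convex hull gives the formulation, as in [5, 6]. ∎

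## 6 Conclusion

For jointly convex Lipschitz recourse and a noisy Lipschitz generator, a dimension-free number of decisions approximately dominates the whole feasible set. Within bounded divergence of the reference, this reduces DFO, the Hurwicz model and minimax regret to evaluations at fixed decisions, whatever the shape of the ambiguity set.

Three questions remain open. The first is the correct power of $1/\varepsilon$ in the top exponent, which lies between $2$ and $13$. The second is whether the exponent of $\mathcal S$ can be made independent of $\varepsilon$. The third is whether a menu can be computed from samples of $\xi$ alone, without access to the generator.
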